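# Testing Gross Substitutability on Finite Data Is Undecidable for Four Divisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one can tell, from finitely many observed prices and quantities, that a quasilinear buyer of divisible goods could have a concave utility satisfying gross substitutability (GS), or an S-concave utility in the sense of Chen and Li. For exact rational data and any fixed number $n\ge4$ of goods, we prove that no algorithm answers either question. For GS, the problem is complete for the complement of the halting problem. In contrast, both questions are linear programs of polynomial size when $n\le2$, and the corresponding question for M$^\natural$-concave utilities is a finite linear program for every $n$. We also obtain a finite data set on four goods that is generated by an S-concave GS utility but by no semialgebraic GS utility. The case of three goods is left open.

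**Keywords:** S-convexity • gross substitutability • revealed preference • undecidability

## 1. Introduction

Substitutability assumptions drive many structural results in inventory theory, pricing and market design. A firm that wants to use these results must judge whether its products are in fact substitutes. Suppose it has quoted finitely many price vectors to a buyer and recorded the orders. Are the records consistent with gross substitutability?

Without substitutability, the answer is classical. The records come from a concave quasilinear utility exactly when they are cyclically monotone, and the utility can then be taken piecewise linear (Rockafellar 1966, Brown and Calsamiglia 2007). Substitutability of a known utility is also well understood. Chen and Li (2022) introduce S-concavity, prove that it is equivalent to GS under regularity conditions, and characterize it through Hessians. Their definition differs from M$^\natural$-concavity in one respect: two goods may be exchanged at any positive rate rather than one for one. For quadratic functions, they show that this freedom is only a change of units. One might therefore expect a finite test obtained by adding some inequalities to cyclic monotonicity.

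We show that such a test exists for M$^\natural$-concavity, and for GS with two goods, but not in general. From any Turing machine we compute a data set on four goods with the following property. If the machine halts, no GS or S-concave utility generates the data. Otherwise, some utility that is both GS and S-concave does.

The variable exchange rate is what makes this possible. It allows finitely many observations to force linear relations among an unknown convex function, its dilations by 2 and 3, and other such functions. The kinks at points proportional to $2^{-a}3^{-b}$ then form an infinite two-dimensional array, which can record a computation. The main difficulty is to impose these relations without imposing any others, so that an infinite computation extends to a utility function.

Section 2 discusses earlier work. Section 3 formulates the problem and treats the decidable cases. Section 4 gives the main theorem and its construction, Section 5 draws two consequences, and Section 6 lists open questions. The results of Sections 3 and 4 are proved in the appendix.

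## 2. Literature Review

### 2.1. Revealed Preference and Interpolation

Finite tests for utility maximization go back to Afriat (1967), and Taylor et al. (2017) give analogous conditions for interpolation by smooth strongly convex functions. The closest work on substitutes is that of Chambers et al. (2011), who give a test for GS with two goods in a consumer demand model different from our quasilinear one. Echenique (2014) shows that testing separability is computationally hard with nine goods. We know of no earlier undecidability result for testing GS, or for interpolation by functions that are both convex and submodular.

### 2.2. S-Convexity and Conjugacy

Murota and Shioura (2004) prove that M$^\natural$-convexity and L$^\natural$-convexity are conjugate. Chen and Li (2022) show that the conjugate of a closed S-convex function is submodular, with a converse under differentiability and strict convexity. Galichon et al. (2026) characterize functions with submodular conjugates by an exchange property that allows many compensating coordinates. Our functions lack the regularity required by Chen and Li's converse. We therefore verify S-convexity directly, starting from the exchange property of Galichon et al.

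### 2.3. Undecidable Linear Systems

Section 4.1 combines familiar devices: simulation of a Turing machine by a cellular automaton (Smith 1971), coding of pairs by powers of 2 and 3 (Minsky 1961), and Horn clauses written as linear inequalities. Related undecidable problems include periodic satisfiability (Freedman 1998) and linear equations over polynomial semirings (Narendran 1996). Our contribution is to realize such an infinite system by finitely many demand observations in fixed dimension.

### 2.4. Notations and Terminologies

We write $\mathbf e_i$ for a unit vector, $\mathbf e$ for the all-ones vector, and $\wedge,\vee$ for the componentwise minimum and maximum. Also $x^+=x\vee0$ and $x^-=(-x)^+$. A function is submodular if $g(p\wedge q)+g(p\vee q)\le g(p)+g(q)$. A convex $g$ is L$^\natural$-convex if $g(p-\lambda\mathbf e)$ is submodular in $(p,\lambda)$. When forming the conjugate $g^*$ or the subdifferential $\partial g$ of a function on a box, we set $g=+\infty$ outside the box. Lipschitz constants refer to the $\ell_1$ norm. Piecewise linear functions are continuous and have finitely many pieces. Turing machines start on a blank tape.

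## 3. Rationalizable Data

A *utility* is an upper semicontinuous concave function $U:\mathbb R^n\to[-\infty,\infty)$ with nonempty domain. Its demand and indirect utility are
$$D_U(p)=\arg\max_x\{U(x)-p^Tx\},\qquad V(p)=\sup_x\{U(x)-p^Tx\}.$$

**Definition 1** (Chen and Li 2022). A utility satisfies *GS* if, whenever $p\le q$ and $x\in D_U(p)$, some $y\in D_U(q)$ has $y_i\ge x_i$ for all $i$ with $p_i=q_i$.

A convex function $f$ is *S-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is a direction $d=\mathbf e_i$, or $d=\mathbf e_i-\beta\mathbf e_j$ with $\beta>0$ and $x_j<y_j$, such that
$$f(x-\alpha d)+f(y+\alpha d)\le f(x)+f(y)\quad\text{for all small }\alpha\ge0.$$
It is *M$^\natural$-convex* if one can always take $\beta=1$. The concave versions are defined by negation.

Directly from the definition, S-convexity is preserved by translation, by the reflection $x\mapsto-x$, by restriction to a box, and by adding a linear function of old or new variables. We also use four published facts.

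- **(F1)** If $U$ is S-concave, or satisfies GS and has nonempty demand at some price, then $V$ is submodular (Chen and Li 2022, theorem 2 and proposition 5).
- **(F2)** Positive rescalings of the variables of an M$^\natural$-convex function are S-convex, as are convex supermodular functions of two variables (Chen and Li 2022, example 1).
- **(F3)** A closed proper convex function is M$^\natural$-convex if and only if its conjugate is L$^\natural$-convex (Murota and Shioura 2004, theorem 1.1).
- **(F4)** If the infimum of a submodular function over some of its variables is finite, it is submodular in the others (Topkis 1998, theorem 2.7.6).

**Definition 2.** A *data set* is a nonempty finite list of pairs $(p^k,x^k)\in\mathbb Q^n\times\mathbb Q^n$. A utility *rationalizes* it if $x^k\in D_U(p^k)$ for all $k$. Given a compact, possibly degenerate, box $B$ containing the prices, an *interpolant* is a continuous convex submodular $g:B\to\mathbb R$ with
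$$g(p)\ge g(p^k)-(x^k)^T(p-p^k)\qquad\text{for all }p\in B\text{ and all }k.\tag{1}$$

**Proposition 1.** *Let $R=\max_k\|x^k\|_\infty$.*

a. *If a GS or S-concave utility rationalizes the data, there is an $R$-Lipschitz interpolant.*

b. *Let $g$ be an interpolant and $X$ a compact box containing all $x^k$. Set $U_g(x)=\min_{p\in B}\{g(p)+p^Tx\}$ on $X$ and $U_g=-\infty$ elsewhere. Then $U_g$ satisfies GS and rationalizes the data.*

In two cases it suffices to look for the interpolant on a finite grid.

**Proposition 2.**

a. *For $n\le2$, rationalizability by a GS utility and by an S-concave utility are equivalent, and are decidable in polynomial time.*

b. *For every $n$, rationalizability by an M$^\natural$-concave utility is equivalent to feasibility of a finite linear program computable from the data.*

## 4. Undecidability

**Theorem 1.** *Fix $n\ge4$. From any Turing machine $T$ one can compute a data set on $n$ goods, with positive entries and pairwise distinct price vectors, such that:*

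a. *If $T$ halts, no GS utility and no S-concave utility rationalizes the data.*

b. *If $T$ does not halt, the data are rationalized by a utility that is both GS and S-concave, and is continuous and increasing on its domain, a compact box in $\mathbb R^n_+$.*

*Hence both rationalizability problems are undecidable.*

The construction has four steps.

### 4.1. Linear Equations Among Convex Functions

Consider systems of the form
$$h_i(\tau)+\sum_{j=1}^{L_0}\varphi_j(\alpha_{ij}(\tau))=\sum_{j=L_0+1}^{L}\varphi_j(\alpha_{ij}(\tau)),\qquad\tau\in[0,1],\quad i=1,\dots,r.\tag{2}$$
Each $h_i$ is rational, convex and piecewise linear. Each $\alpha_{ij}$ is a rational nondecreasing affine map of $[0,1]$ into itself. A *solution* consists of continuous functions $\varphi_j$ on $[0,1]$ with $\varphi_j(1)=0$ that satisfy (2) and make every left-hand side convex. Taking $\alpha_{ij}\equiv1$ removes $\varphi_j$ from equation $i$.

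**Proposition 3.** *From $T$ one can compute a system (2), with $1<L_0<L$ and $\alpha_{i1}\equiv\alpha_{iL}\equiv1$ for all $i$, such that:*

a. *If $T$ does not halt, there is a solution with every $\varphi_j$ convex and 1-Lipschitz.*

b. *If there is a solution, then $T$ does not halt, and in every solution some left-hand side has infinitely many kinks.*

### 4.2. Chains of Functions in the Plane

Let $Q=[0,2r+1]\times[0,2]$, with points $z=(s,t)$. For $l=1,\dots,L$, let $Z_l$ consist of the four corners of $Q$ and the segments
$$\{(2i-1+\tau,\ 1+\alpha_{il}(\tau)):\tau\in[0,1]\},\qquad i=1,\dots,r.$$
These points and segments are pairwise disjoint, and the segments have nonnegative slope. A *chain* with prescribed ends $F_0,F_L$ is a sequence $F_0,\dots,F_L$ of continuous convex submodular functions on $Q$ such that $F_l=F_{l-1}$ on $Z_l$ for every $l$.

**Proposition 4.** *One can compute a number $R_1$ and rational, piecewise linear, separable convex ends $F_0,F_L$ vanishing at the origin such that:*

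a. *If $T$ does not halt, there is a chain of $R_1$-Lipschitz functions.*

b. *Every chain yields a solution of (2) whose $i$th left-hand side differs from $F_{L_0}(2i-1+\tau,2)$ by an affine function of $\tau$.*

### 4.3. Two More Goods

We express the equalities in a chain as submodularity in two further variables.

**Lemma 1.** *One can compute rational piecewise linear functions $b_1,\dots,b_L$ and $P$ on $Q$ such that $b_l=0$ on $Z_l$, $b_l\ge2R_1\operatorname{dist}(\cdot,Z_l)$, $P(0)=0$, and $P\pm(b_1+\dots+b_l)$ are convex and submodular for $l=0,\dots,L$.*

Set
$$F_{l,-1}=P+\sum_{j\le l}b_j,\qquad F_{l,0}=F_l,\qquad F_{l,1}=P-\sum_{j\le l}b_j.$$
For each $z\in Q$,
$$F_{l,m}(z)\text{ is submodular in }(l,m)\iff|F_l(z)-F_{l-1}(z)|\le b_l(z)\text{ for all }l.\tag{3}$$
Every $R_1$-Lipschitz chain satisfies these inequalities, and they imply $F_l=F_{l-1}$ on $Z_l$.

Next we interpolate between the integer values of $(l,m)$. Fix a nondecreasing, rational, piecewise polynomial $C^2$ function $\omega$ equal to 0 on $(-\infty,\frac13]$ and to 1 on $[\frac23,\infty)$. Let $\chi(a)=\omega(a+1)-\omega(a)$. Let $\rho_\delta$ be the $C^1$ function with $\rho_\delta(0)=\rho_\delta'(0)=0$ whose second derivative is 0 within distance $\delta$ of $\mathbb Z$ and 1 elsewhere. Put $\epsilon=1/(24(2r+1))$. For $z\in Q$, $u\in[-\frac13,L+\frac13]$ and $w\in[-1,1]$, define
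$$\Phi=\sum_{l,m}\chi(u-l)\chi(w-m)F_{l,m}(z),$$
$$\Psi=\sum_{a\in\{s,t\}}\ \sum_{c\in\{u,w\}}\rho_{1/6}(c-\epsilon a)+\rho_{1/12}(u)+w^2,\qquad G=\Phi+\Lambda\Psi,$$
where $\Lambda$ is large. The term $\Psi$ supplies the curvature that $\Phi$ lacks. It is separable in $(u,w)$ and affine in $z$ at integer $(u,w)$, so it weakens neither (3) nor the convexity and submodularity required of each $F_l$.

Demand observations reveal slopes but not values. To tie the values of different slices together, we add a region where the function is affine in $w$. All $F_{l,m}$ vanish at the origin, so
$$G(0,0,u,w)=A_1(u)+A(w),\qquad A(w)=\Lambda(2\rho_{1/6}(w)+w^2),$$
with $A_1$ convex. Choose rationals $K,K',C$ such that $\theta(w)=Kw-K'-A(w)$ satisfies $\theta'>0$ and $-C<\theta<0$ on $[-1,1]$. Let
$$\bar Q=[-1,2r+1]\times[-1,2],\qquad B=\bar Q\times[-\tfrac13,L+\tfrac13]\times[-1,1],$$
and define on $B$
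$$g(s,t,u,w)=G(s^+,t^+,u,w)+\max\{-Cs^-,\,-Ct^-,\,\theta(w)\}+C'(s^++t^+).\tag{4}$$

**Proposition 5.** *Rational constants $\Lambda$ and $C'$ can be computed from $T$ so that, for every $R_1$-Lipschitz chain, $g$ is convex, submodular, and nondecreasing in $s$ and $t$.*

**Proposition 6.** *For every such chain, $g^*$ is S-convex.*

### 4.4. The Observations

Call $(l,m)$ *known* if $m=\pm1$ or $l\in\{0,L\}$. Let $\Sigma$ be the union of the rectangles $\bar Q\times\{(l,m)\}$ with $(l,m)$ known and the segments $\{(-1,-1,l)\}\times[-1,1]$ for $l=0,\dots,L$. Near $\Sigma$, formula (4) does not involve $F_1,\dots,F_{L-1}$. It therefore defines an explicit function $g^\circ$ there, whether or not a chain exists.

The function $g^\circ$ is affine on each of these segments. Divide each rectangle into finitely many rational convex polygons on which $g^\circ$ is affine, and call the polygons and segments *cells*. For each cell $\Pi$, let $\xi_\Pi\in\mathbb Q^4$ be the gradient of $g^\circ$, taken relative to $B$, at a rational point of differentiability in the relative interior of $\Pi$.

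Give each pair consisting of a cell $\Pi$ and a vertex $v$ of $\Pi$ its own rational number $\eta\in(0,\frac1{12})$, all distinct. The *observations* state that $\xi_\Pi$ is a subgradient at the two points $v\pm\eta\mathbf e_u$. All these points are distinct.

**Proposition 7.**

a. *For every $R_1$-Lipschitz chain, $g$ satisfies the observations.*

b. *If a continuous convex submodular $\tilde g$ on $B$ satisfies the observations, then its slices $\tilde g(\cdot,l,0)$ on $Q$ form a chain after subtraction of affine functions.*

Theorem 1 follows by translating the observations into the positive orthant.

**Remark 1.** The functions $F_{l,\pm1}$ have creases of slopes such as $\frac12$ and $\frac13$. A polyhedral L$^\natural$-convex function of two variables has creases only of slopes $0$, $1$ and $\infty$. This is where the construction uses exchange rates other than one.

## 5. Applications

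### 5.1. Grid Tests

A natural way to test GS is to discretize. Let $B$ be the smallest box containing the prices, and let $N$ be a common denominator of their entries. The *level-$j$ test* asks for an $R$-Lipschitz submodular function on $B\cap(2^jN)^{-1}\mathbb Z^n$ that satisfies (1) on this grid and is midpoint convex whenever the midpoint is a grid point. Each level is a linear program.

**Theorem 2.** *A data set is rationalized by a GS utility if and only if it passes the test at every level. For fixed $n\ge4$, this property is $\Pi^0_1$-complete, and no computable function of the input length bounds the first level at which nonrationalizable data fail.*

**Proof.** Necessity follows from Proposition 1(a). Conversely, take a solution at each level, normalized to vanish at $p^1$. A diagonal subsequence converges on the union of the grids. The limit is $R$-Lipschitz, and its continuous extension to $B$ is submodular, midpoint convex, and satisfies (1). It is thus an interpolant, and Proposition 1(b) applies.

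Nonrationalizable data sets are therefore recursively enumerable, and Theorem 1 gives completeness. A computable bound on the level would decide the problem. □

### 5.2. Utilities with Finite Descriptions

Classical tests produce piecewise linear utilities. Under GS, even the much larger class of utilities with semialgebraic hypograph is insufficient.

**Theorem 3.** *There is a data set on four goods that is rationalized by an S-concave GS utility, but by no semialgebraic utility that is GS or S-concave.*

**Proof.** Apply Theorem 1 to a machine that does not halt. By Propositions 7(b), 4(b) and 3(b), every interpolant has infinitely many kinks on some line segment. If $U$ were semialgebraic, so would be the interpolant $\inf_q\{V(q)+R\|p-q\|_1\}$ from the proof of Proposition 1(a), by the Tarski–Seidenberg theorem. But a semialgebraic function of one variable is differentiable outside a finite set. □

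## 6. Conclusion

Allowing variable exchange rates turns a finite linear program into an undecidable problem, already with four goods. Three questions remain. First, we do not settle the case of three goods: our construction uses two goods to compare dilations and two more to enforce the comparisons. Second, for S-concave utilities we prove $\Pi^0_1$-hardness but not membership in $\Pi^0_1$. Third, our results concern exact rationalization of highly degenerate data, and they do not determine the cost of testing up to a prescribed error.

## Appendix. Proofs

**Proof of Proposition 1.** (a) The function $V$ is convex, has $-x^k\in\partial V(p^k)$, and is submodular by (F1). Let $g(p)=\inf_q\{V(q)+R\|p-q\|_1\}$. Then
$$V(p^k)-(x^k)^T(p-p^k)\le g(p)\le V(p),$$
which gives (1). The function $g$ is finite, convex and $R$-Lipschitz. It is submodular by (F4), because a convex function of $p_i-q_i$ is submodular.

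(b) We have $U_g(x)-(p^k)^Tx\le g(p^k)$, with equality at $x^k$ by (1). So $U_g$ rationalizes the data. By the minimax theorem, its indirect utility is
$$V(p)=\min_{q\in B}\Big\{g(q)+\max_{x\in X}(q-p)^Tx\Big\}.$$
The inner maximum is separable and convex in $q-p$, so $V$ is finite and submodular by (F4).

Suppose GS fails for $p\le q$ and $x\in D_{U_g}(p)$. The set $D_{U_g}(q)$ is nonempty, compact and convex. Separation gives $d\ge0$, supported on $\{i:p_i=q_i\}$, with
$$d^Tx>\max_{y\in D_{U_g}(q)}d^Ty=V'(q;-d).$$
But submodularity gives $V(q-\tau d)-V(q)\ge V(p-\tau d)-V(p)\ge\tau d^Tx$ for all $\tau>0$, a contradiction. □

**Proof of Proposition 2.** (a) Let $\Gamma$ be the product of the sets of observed price coordinates. Consider the polynomial-size linear program asking for a submodular $\gamma:\Gamma\to\mathbb R$ that satisfies (1) on $\Gamma$. By Proposition 1(a), it is feasible if either kind of utility exists.

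Given $\gamma$, its convex envelope $g=\gamma^{**}$ satisfies (1) on $\operatorname{conv}\Gamma$. The case $n=1$ is then immediate, so let $n=2$. By (F4), $\gamma^*$ is supermodular. Thus $p^T\xi-\gamma^*(\xi)$ is supermodular in $(p_1,-p_2,\xi_1,-\xi_2)$. By (F4) again, $g$ is supermodular in $(p_1,-p_2)$, that is, submodular. Hence $U_g$ satisfies GS and rationalizes the data. Since $g^*$ is supermodular, (F2) shows that $U_g$ is also S-concave.

(b) Let $N$ be a common denominator of the prices, $B$ the smallest box containing them, and $\Gamma=B\cap N^{-1}\mathbb Z^n$. Ask for $\gamma$ satisfying (1) on $\Gamma$ and
$$\gamma(p)+\gamma(q)\ge\gamma(\lceil(p+q)/2\rceil)+\gamma(\lfloor(p+q)/2\rfloor),$$
with rounding to $N^{-1}\mathbb Z^n$. Restrictions of L$^\natural$-convex functions satisfy these inequalities, and any function satisfying them extends to a polyhedral L$^\natural$-convex function on $B$ (Murota 2003, chapter 7).

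If an M$^\natural$-concave utility rationalizes the data, so does its restriction to $[-R,R]^n$. The indirect utility of this restriction is finite and, by (F3), gives a feasible $\gamma$. Conversely, the extension $g$ of a feasible $\gamma$ is its convex envelope, so it satisfies (1), and $U_g$ is M$^\natural$-concave by (F3). □

**Proof of Proposition 3.** *The array.* Let $\mathbb N=\{0,1,\dots\}$. We specify a finite alphabet containing a symbol $\#$, and a rule $\pi$ that never outputs $\#$. They define an array $c$ on $\mathbb N^2$ by $c(v)=\#$ on the axes and
$$c(v)=\pi(c(v-\mathbf e_1),c(v-\mathbf e_2))$$
elsewhere.

The other symbols are *cell contents* (a tape symbol, with the state of $T$ if the head is there) and ordered pairs of cell contents. Let $\pi(\#,\#)$ be the initially scanned cell. On two cell contents, $\pi$ returns their ordered pair, reading a single $\#$ as a blank. On two overlapping pairs, it returns the next content of the middle cell, reading a single $\#$ as a pair of blanks. Other values are arbitrary.

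The off-axis entries with $v_1+v_2=2j+2$ then list tape cells $-j,\dots,j$ at time $j$. So $T$ halts if and only if $c$ contains a *halting symbol*, meaning a cell content with a halting state.

*The equations.* For $v\in\mathbb Z^2$, let $a_v=2^{-v_1}3^{-v_2}/12$. These numbers are distinct. For $d\in\{0,1\}^2$, put $\lambda_d=2^{d_1}3^{d_2}$ and
$$S^d\varphi(\tau)=\lambda_d^{-2}\varphi(\lambda_d\tau/6).$$
Let $h(\tau)=a_0(a_0-\tau/6)^+$, where $a_0=\frac1{12}$. For unknown functions $E$, $Y_\sigma$ and $W_{\sigma\sigma'}$, indexed by symbols, impose
$$\begin{aligned}
&E((1+7\tau)/8)=0,&&\text{(A.1)}\\
&h+S^{10}E+S^{01}E=S^{00}E+S^{11}E,&&\text{(A.2)}\\
&S^{00}Y_\#+S^{11}E=S^{00}E,&&\text{(A.3)}\\
&S^{00}Y_{\pi(\sigma,\sigma')}+S^{00}E=S^{10}Y_\sigma+S^{01}Y_{\sigma'}+S^{00}W_{\sigma\sigma'}\quad\text{for all }\sigma,\sigma',&&\text{(A.4)}\\
&Y_\sigma=0\quad\text{for all halting symbols }\sigma.&&\text{(A.5)}
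\end{aligned}$$

*Suppose $T$ does not halt.* For an array $\mu:\mathbb Z^2\to[0,2]$ supported on $\mathbb N^2$, set
$$\varphi_\mu(\tau)=\sum_va_v\mu(v)(a_v-\tau)^+.$$
This function is convex and vanishes on $[\frac1{12},1]$. It is 1-Lipschitz because $\sum_{v\in\mathbb N^2}a_v=\frac14$. Moreover, $S^d\varphi_\mu(\tau)=\varphi_{\mu(\cdot-d)}(\tau/6)$.

Take for $E$ and $Y_\sigma$ the functions associated with the indicators of $\mathbb N^2$ and $c^{-1}(\sigma)$. Then (A.1)–(A.3) and (A.5) hold. The array
$$\mathbf 1[c(v)=\pi(\sigma,\sigma')]+\mathbf 1[v\in\mathbb N^2]-\mathbf 1[c(v-\mathbf e_1)=\sigma]-\mathbf 1[c(v-\mathbf e_2)=\sigma']$$
is supported on $\mathbb N^2$ and takes values in $\{0,1,2\}$. Its associated function serves as $W_{\sigma\sigma'}$ in (A.4).

*Suppose convex functions satisfy (A.1)–(A.5).* For convex $\varphi$ and $a_v<1$, let $\hat\varphi(v)\ge0$ be the jump of $\varphi'$ at $a_v$, divided by $a_v$. If $a_v<\frac16$, the derivative of $S^d\varphi$ jumps by $(a_v/6)\hat\varphi(v-d)$ at $\tau=6a_v$. For such $v$, (A.2) gives
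$$\hat E(v)=\hat E(v-\mathbf e_1)+\hat E(v-\mathbf e_2)-\hat E(v-\mathbf e_1-\mathbf e_2)+\mathbf 1[v=0].$$
For $\frac16\le a_v<1$, (A.1) gives $\hat E(v)=0$. These relations determine $\hat E$ by induction on $\lfloor\log_2(1/a_v)\rfloor$, and the indicator of $\mathbb N^2$ satisfies them. So $\hat E$ is that indicator, and $E$ has infinitely many kinks.

By (A.3), $\hat Y_\#=1$ on the axes of $\mathbb N^2$. By (A.4), for $v\in\mathbb N^2$,
$$\hat Y_{\pi(\sigma,\sigma')}(v)\ge\hat Y_\sigma(v-\mathbf e_1)+\hat Y_{\sigma'}(v-\mathbf e_2)-1.$$
Induction gives $\hat Y_{c(v)}(v)\ge1$ for all $v\in\mathbb N^2$. By (A.5), no halting symbol occurs.

*Conversion to the form (2).* Multiply the equations by 36 and write integer multiples as repeated terms. Replace each occurrence of an unknown $\varphi$ by a new unknown, called a left or right copy according to its side. Add unknowns $\varphi^{\rm left},\varphi^{\rm right}$ and the equations
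$$\varphi^{\rm left}=\varphi^{\rm right},\qquad\text{each left copy}=\varphi^{\rm right},\qquad\varphi^{\rm left}=\text{each right copy}.$$
Now every unknown occurs on one side only, and at most once per equation. Add two unused unknowns as $\varphi_1$ and $\varphi_L$. Each $\varphi^{\rm left}$ is an entire left-hand side, so it is convex in any solution. The two arguments above therefore give (a) and (b). □

**Proof of Proposition 4.** Call the intervals $[2i-1,2i]$ on the $s$-axis and $[1,2]$ on the $t$-axis *windows*. A function given on the windows is extended by setting it to zero at $s=0$, $s=2r+1$ or $t=0$ and interpolating linearly. Let $H(2i-1+\tau)=h_i(\tau)$, and put
$$\kappa(z)=C_0\Big(\sum_{j=1}^{2r}(s-j)^++(t-1)^+\Big),\qquad F_0=H(s)+\kappa,\qquad F_L=\kappa.$$
Here $C_0=4R_0$, where $R_0$ is a rational number such that $R_0-L$ bounds the absolute values and Lipschitz constants of all $h_i$. Let $\varepsilon_j=1$ for $j\le L_0$ and $\varepsilon_j=-1$ otherwise.

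(a) Take the solution from Proposition 3(a) and define
$$N_l(2i-1+\tau)=h_i(\tau)+\sum_{j\le l}\varepsilon_j\varphi_j(\alpha_{ij}(\tau)).$$
This is convex on each window. For $l\le L_0$ that is clear, and for $l>L_0$ the expression equals $\sum_{j>l}\varphi_j(\alpha_{ij}(\tau))$ by (2). Let $M_0=M_L=0$ and
$$M_l(1+\tau)=\sum_{l<j\le L_0}\varphi_j(\tau)+\sum_{L_0<j\le l}\varphi_j(\tau),\qquad0<l<L.$$
The extended functions $N_l,M_l$ are $2R_0$-Lipschitz. Hence $F_l=N_l(s)+M_l(t)+\kappa$ is separable and convex, with a computable Lipschitz bound $R_1$.

All $F_l$ agree at the corners. For $1<l<L$, the increments of $N$ and $M$ along the $i$th segment of $Z_l$ are $\varepsilon_l\varphi_l(\alpha_{il}(\tau))$ and its negative. For $l\in\{1,L\}$, the segments lie on $t=2$ and both increments vanish. So the $F_l$ form a chain.

(b) For a submodular $F$, the quantity $F(s,0)+F(0,t)-F(s,t)-F(0,0)$ is nonnegative and nondecreasing in $(s,t)$. Each $F_l$ has the corner values of the separable function $F_0$, so this quantity vanishes at the upper right corner. Thus every $F_l$ is separable.

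Write $F_l-F_{l-1}=\nu_l(s)+\mu_l(t)$ with $\mu_l(2)=0$, and put $\varphi_l(\tau)=-\varepsilon_l\mu_l(1+\tau)$. Agreement on $Z_l$ gives $\nu_l(2i-1+\tau)=\varepsilon_l\varphi_l(\alpha_{il}(\tau))$. Therefore
$$(F_l-\kappa)(2i-1+\tau,2)=h_i(\tau)+\sum_{j\le l}\varepsilon_j\varphi_j(\alpha_{ij}(\tau)).$$
Taking $l=L$ gives (2). Taking $l=L_0$ identifies the left-hand sides, which are convex because $\kappa$ is affine on each of these segments. □

**Proof of Lemma 1.** Call a line *admissible* if it is vertical or has nonnegative slope. Fix $l$ and draw the lines containing the segments of $Z_l$. Then draw vertical lines through all segment endpoints and all points where the first lines cross each other or the boundary of $Q$.

This cuts $Q$ into triangles and trapezoids. Split each trapezoid along its diagonal from lower left to upper right. The resulting triangulation has admissible edges and contains $Z_l$ as a subcomplex. Now divide each triangle into four by its midlines, which are also admissible.

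We claim that a simplex of the new triangulation with all vertices in $Z_l$ lies in $Z_l$. If the midpoint of an old edge is in $Z_l$, so is the whole edge, which settles half-edges. If both ends of a midline were in $Z_l$, then $Z_l$ would contain two sides of a triangle. That is impossible because its segments are disjoint. Every new triangle has a midline as a side, so the claim follows.

Let $b$ be affine on each new triangle, equal to 0 at vertices in $Z_l$ and to 1 at all other vertices. Then $b=0$ on $Z_l$. By the claim, each $z\in Q$ can be written as $(1-b(z))z'+b(z)z''$ with $z'\in Z_l$ and $z''\in Q$. So $\operatorname{dist}(z,Z_l)\le(2r+3)b(z)$, and we take $b_l=2R_1(2r+3)b$.

Finally, let $P=C_1\sum_\ell(|\ell(z)|-|\ell(0)|)$, with one rational affine function $\ell$ for each line containing an edge of one of the $L$ triangulations. For a computable $C_1$, the normal derivative of each $P\pm(b_1+\dots+b_l)$ jumps upward across every crease. Its distributional Hessian is then a sum of nonnegative measures times matrices $\nu\nu^T$, where the normals satisfy $\nu_1\nu_2\le0$. So it is convex and submodular. □

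**Proof of Proposition 5.** By mollification, a continuous function on a box is convex and submodular if its distributional Hessian is positive semidefinite with nonpositive off-diagonal entries. Call a coordinate $c\in\{u,w\}$ *active* where its distance from $\mathbb Z$ is at least $\frac13$.

Write $\nabla^2\Phi=H_1+H_2$, where $H_1$ is the $(s,t)$ block. This block is a nonnegative combination of the Hessians of the $F_{l,m}$, so it has both required properties. The entries of $H_2$ are functions with a computable bound, because the $F_{l,m}$ vanish at the origin and have a computable Lipschitz bound. Row $c$ of $H_2$ vanishes where $c$ is inactive. On the square $[l-1,l]\times[m-1,m]$, its $(u,w)$ entry is
$$\omega'(u-l+1)\,\omega'(w-m+1)\,(F_{l,m}-F_{l-1,m}-F_{l,m-1}+F_{l-1,m-1})(z),$$
which is nonpositive by (3).

The matrix $\nabla^2\Psi$ has both required properties almost everywhere. Where $c$ is active, $c-\epsilon s$ and $c-\epsilon t$ are at distance at least $\frac7{24}$ from $\mathbb Z$. There the $(s,c)$ and $(t,c)$ entries of $\nabla^2\Psi$ equal $-\epsilon$, and
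$$\zeta^T\nabla^2\Psi\,\zeta\ge(\zeta_c-\epsilon\zeta_s)^2+(\zeta_c-\epsilon\zeta_t)^2+\zeta_c^2.$$
The right side is positive definite in $(\zeta_s,\zeta_t,\zeta_c)$. So a computable $\Lambda>1$ makes $\Phi+(\Lambda-1)\Psi$ convex and submodular. Hence $G$ is convex and submodular, and moreover
$$G-\rho_{1/12}(u)-w^2\ \text{ is convex.}\tag{A.6}$$

Each term of (4) is submodular. The first is $G$ composed with nondecreasing coordinate maps, the second is a maximum of nondecreasing functions of separate coordinates, and the third is separable.

The hyperplanes $s=0$ and $t=0$ divide $B$ into four boxes, and $g$ is convex on each. Indeed, where $s\ge0$ or $t\ge0$ the maximum in (4) vanishes, and where $s,t\le0$,
$$g=A_1(u)+\max\{A(w)+Cs,\ A(w)+Ct,\ Kw-K'\}.\tag{A.7}$$

Choose $C'$ so that $C'-C$ exceeds a computed Lipschitz bound for $G$ in $(s,t)$. The slope of $g$ in $s$ then lies in $[0,C]$ for $s<0$ and exceeds $C$ for $s>0$. The same holds for $t$, which gives monotonicity.

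Thus $g-Cs$ is nonincreasing in $s$ for $s\le0$ and nondecreasing for $s\ge0$. It equals the maximum of its compositions with $s\mapsto s^+$ and $s\mapsto-s^-$. On each half-box $t\ge0$ and $t\le0$ both compositions are convex, so $g$ is convex there. The same argument in $t$ gives convexity on $B$. By (A.6), it also shows that $g-\rho_{1/12}(u)$ is convex. □

**Proof of Proposition 6.** Let $f=g^*$, which is finite on $\mathbb R^4$. Index coordinates by $s,t,u,w$. The set
$$\mathcal D(x)=\partial f(x)=\arg\min_{p\in B}\{g(p)-x^Tp\}$$
is a nonempty compact convex sublattice on which $g$ is affine. Let $\Omega=\{p\in B:\theta(w)\ge\max\{Cs,Ct\}\}$, a closed subset of $\{s,t<0\}$. We first record three properties.

**(P1)** *$\mathcal D(x)$ is the product of a set in $(s,t,w)$ and an interval in $u$.*

Since $g-\rho_{1/12}(u)$ is convex, $\rho_{1/12}(u)$ is affine on $\mathcal D(x)$. So either $u$ is constant there, or $\mathcal D(x)$ lies in a slab $|u-l|\le\frac1{12}$. On such a slab, $g$ is a function of $(s,t,w)$ plus a linear function of $u$.

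**(P2)** *If $w$ is not constant on $\mathcal D(x)$, then $x_w=K$ and $x_s,x_t\le0$.*

Take a segment in $\mathcal D(x)$ along which $w$ varies. By (A.6), it meets each of the three boxes with $s\ge0$ or $t\ge0$ in at most one point. So (A.7) applies on a subsegment, and the maximum in (A.7) is affine along it. The first two entries are strictly convex along the subsegment, so they lie strictly below the maximum in its relative interior. Near such a point, $g=A_1(u)+Kw-K'$ and $-1<w<1$, which gives the claim.

**(P3)** *The set $\partial g(p)$ is a product over the blocks $\{s,t,w\}$ and $\{u\}$. For $p\notin\Omega$, it is a product over $\{s,t\}$, $\{w\}$ and $\{u\}$. For $p\in\Omega$, the first factor does not depend on $u$ and has an S-convex indicator function.*

The partial derivative of $g$ in $u$ is continuous on $B$, and that in $w$ is continuous off $\Omega$. So directional derivatives split accordingly, which gives the product statements. On $\Omega$, (A.7) gives the support function of the first factor. It is the maximum of some of $Cd_s$, $Cd_t$ and $\theta'(w)d_w$, plus a linear term, subject to sign constraints on individual coordinates. This function is L$^\natural$-convex after positive rescaling, so (F3) and (F2) apply.

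Now fix $x,y$ and $i$ with $x_i>y_i$. Put $J=\{j:x_j<y_j\}$ and
$$\psi(d)=f(x-d)+f(y+d)-f(x)-f(y).$$
Call $d$ an *exchange* if $d_i>0$, $d_j\le0$ for $j\in J$, its other entries vanish, and $\psi(d)\le0$. Call it *elementary* if it has at most two nonzero entries. Since $\psi$ is convex and $\psi(0)=0$, it suffices to find an elementary exchange. Suppose there is none.

*Step 1: An exchange exists.* This is a case of theorem 2.3 of Galichon et al. (2026), and we include a proof. Let $d$ range over the box given by $d_i=x_i-y_i$, $x_j-y_j\le d_j\le0$ for $j\in J$, and zeros elsewhere. Then $\min_dd^T(q-p)\le(x-y)^T(q-p)^+$. The minimax theorem and submodularity give
$$\min_d\{f(x-d)+f(y+d)\}\le\max_{p,q\in B}\{x^T(p\vee q)+y^T(p\wedge q)-g(p)-g(q)\}\le f(x)+f(y).$$
Since this exchange is not elementary, $|J|\ge2$.

*Step 2: A common supporting pair exists.* Call $(p,q)\in\mathcal D(x)\times\mathcal D(y)$ *$j$-good* if $q_i\ge p_i$ and $q_j\le p_j$. Fix $j\in J$. As there is no elementary exchange,
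$$\psi'(0;d)=\max_{p\in\mathcal D(x),\,q\in\mathcal D(y)}d^T(q-p)\ge0$$
for all $d$ supported on $\{i,j\}$ with $d_i\ge0\ge d_j$. By separation, a $j$-good pair $(p^j,q^j)$ exists. We claim that one pair is $j$-good for all $j\in J$.

If $i=u$, take any good pair. By (P1), we may replace its $(s,t,w)$ parts by the greatest element of the corresponding factor of $\mathcal D(x)$ and the least element of that of $\mathcal D(y)$. This proves the claim.

If $i\ne u$, then (P1) lets us choose the $u$-coordinates independently of the others. So it remains to combine the pairs for $j,k\in J$ when $\{i,j,k\}=\{s,t,w\}$. If $\max\{p^j_i,p^k_i\}\le\min\{q^j_i,q^k_i\}$, use $(p^j\vee p^k,\,q^j\wedge q^k)$.

Otherwise, after relabeling, $p^j_i\le q^j_i<p^k_i\le q^k_i$. Then coordinate $i$ varies on both $\mathcal D(x)$ and $\mathcal D(y)$. By (P2), $i\ne w$, so by symmetry let $i=s$. If $y_s<0$, monotonicity of $g$ would force $s=-1$ on $\mathcal D(y)$. Hence $x_s>y_s\ge0$, and (P2) shows that $w$ is constant on $\mathcal D(x)$. There are two cases.

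- If $w$ is also constant on $\mathcal D(y)$, the $t$-good pair is $w$-good.
- If not, then $y_t\le0$ by (P2), so $g(q)-y^Tq$ is nondecreasing in $t$. Lowering the $t$-coordinate of $q^w$ to $-1$ keeps it in $\mathcal D(y)$ and makes the $w$-good pair $t$-good.

*Step 3: The exchange can be made elementary.* Take $d$ from Step 1 and $(p,q)$ from Step 2. Then
$$0\ge\psi(d)=[f(x-d)-f(x)+d^Tp]+[f(y+d)-f(y)-d^Tq]+\sum_cd_c(q_c-p_c).$$
Both brackets and all summands are nonnegative, so they all vanish. That is,
$$x-d\in\partial g(p),\qquad y+d\in\partial g(q),\qquad p_c=q_c\text{ whenever }d_c\ne0.\tag{A.8}$$
Conversely, any $d$ satisfying (A.8) has $\psi(d)=0$.

We also have $x\in\partial g(p)$ and $y\in\partial g(q)$. So (A.8) survives setting $d$ to zero on any block over which both subdifferentials factor. If $i=u$, keeping only $d_u$ gives an elementary exchange. Otherwise set $d_u=0$. The result is not elementary, so $d_s,d_t,d_w$ are all nonzero, and $p$ and $q$ agree in these three coordinates.

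If $p,q\notin\Omega$, keep only the block $\{s,t\}$ or $\{w\}$ that contains $i$. If $p,q\in\Omega$, then by (P3) their subdifferentials have the same $(s,t,w)$ factor. This factor contains the projections of $x$ and $y$, and its exchange property supplies an elementary $d$ satisfying (A.8). Either case is a contradiction. □

**Proof of Proposition 7.** (a) Let $\Pi$ be a cell. The function $g$ is affine on the prism $\Pi+[-\frac1{12},\frac1{12}]\mathbf e_u$, and $\xi_\Pi$ is a subgradient at a relative interior point of this prism. So $g(p)-\xi_\Pi^Tp$ attains its minimum on the whole prism, which contains the observed points.

(b) The minimizers of $\tilde g(p)-\xi_\Pi^Tp$ form a convex set. It contains $v\pm\eta\mathbf e_u$ for every vertex $v$ of $\Pi$, and therefore contains $\Pi$. Thus $\tilde g-g^\circ$ is constant on each cell. The set $\Sigma\cap\{u=l\}$ is connected, so this difference has a single value $c_l$ on it. For $z\in Q$, define
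$$\tilde F_{l,m}(z)=\tilde g(z,l,m)-c_l-\Lambda\Psi(z,l,m)-C'(s+t).$$
The subtracted terms are affine in $z$ and separable in $(l,m)$. So $\tilde F_{l,m}(z)$ is convex and submodular in $z$, and submodular in $(l,m)$. It equals $F_{l,m}(z)$ whenever $(l,m)$ is known. By (3), $|\tilde F_{l,0}-\tilde F_{l-1,0}|\le b_l$, so the functions $\tilde F_{l,0}$ form a chain. □

**Proof of Theorem 1.** Let $n=4$. List the observations as pairs $(p^k,\xi^k)$, and choose an integer $X_0>\max_k\|\xi^k\|_\infty$. Output the data
$$(p^k+2\mathbf e,\ X_0\mathbf e-\xi^k).$$
All entries are positive and the prices are distinct. The interpolants on $B+2\mathbf e$ are exactly the functions $\tilde g(p-2\mathbf e)-X_0\mathbf e^Tp$, where $\tilde g$ is continuous, convex and submodular on $B$ and satisfies the observations.

If a GS or S-concave utility rationalizes the data, Proposition 1(a) gives such a $\tilde g$. Proposition 7(b) then gives a chain, Proposition 4(b) gives a solution of (2), and Proposition 3(b) shows that $T$ does not halt.

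If $T$ does not halt, Propositions 4(a), 5 and 7(a) give an interpolant built from $g$. Proposition 1(b), with $X=[0,2X_0]^4$, yields the rationalizing GS utility
$$U(x)=-g^*(X_0\mathbf e-x)+2\mathbf e^T(x-X_0\mathbf e),\qquad x\in X.$$
It is continuous, and it is S-concave by Proposition 6. It is increasing because it is a minimum of affine functions whose slopes lie in $B+2\mathbf e$ and so are at least $\mathbf e$.

For $n>4$, give each additional good price 1 and quantity 1 in every observation. Apply the same argument with the boxes $(B+2\mathbf e)\times\{1\}^{n-4}$ and $[0,2X_0]^n$. The utility changes only by an affine function of the additional goods. □
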